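# Recursive Debiasing and the Sparsity Threshold for Nonparametric Mediation Analysis in Ultra-High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse linear models, natural direct and indirect effects can be estimated at the $\sqrt n$ rate even when covariates and mediators both outnumber the observations. We determine how far this remains true without linearity. Suppose the outcome regression and its nested regression on the covariates are sums of $k$ univariate functions of smoothness $\alpha>1/2$, with no model for the propensity score or the mediator density ratio. With polynomially many variables, we prove that $\sqrt n$ inference is possible for $k$ below $n^{1/2-1/(4\alpha)}$ and impossible above it, up to logarithmic factors. The usual analysis of debiased estimators stops at the smaller order $n^{1/2-1/(2\alpha+1)}$. Our estimator treats the imbalance left by balancing weights as a sparse collection of new targets, which it debiases recursively. It needs neither $k$ nor $\alpha$, fits no regression, allows exponentially many variables, and runs in polynomial time at every sparsity exponent below the threshold.

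## 1 Introduction

Mediation analysis asks how much of a treatment effect passes through intermediate variables. In epigenetics and imaging there may be hundreds of thousands of candidate mediators, and the list of potential confounders can be as long. Bo, Ghassami and Mukherjee (2024), henceforth BGM, obtained $\sqrt n$-consistent and asymptotically normal ($\sqrt n$-CAN) estimators of natural effects in this ultra-high-dimensional (UHD) setting. Their method avoids modelling the propensity score, but it requires the outcome and mediator regressions to be linear.

BGM pose the nonparametric extension as an open problem and suggest sparse additive structure as one possible framework. The usual route requires the product of a regression error and a weight error to be $o(n^{-1/2})$. That route is closed when the weights are unrestricted functions of UHD variables, since they cannot then be estimated consistently. Balancing avoids estimating the weights, but its standard analysis leaves a remainder of the order of the squared regression error. For sparse additive models this is at least $kn^{-2\alpha/(2\alpha+1)}$ (Raskutti et al., 2012), which leads to the condition $k\ll n^{1/2-1/(2\alpha+1)}$.

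**Our contribution:** We show that this condition is not the true limit. The correct sparsity exponent is
$$\kappa=\frac12-\frac1{4\alpha}.$$
For Lipschitz components the admissible sparsity rises from $n^{1/6}$ to $n^{1/4}$. For twice differentiable components it rises from $n^{3/10}$ to $n^{3/8}$. In the new range, no estimator of the regression attains the rate $n^{-1/4}$ uniformly, yet Gaussian inference remains possible.

The upper bound rests on a simple observation. The bias left by balancing depends on each block of regression coefficients through only one linear contrast, and that contrast is known. One contrast can be estimated much more accurately than a whole block, and estimating it is a balancing problem of the original kind. Iterating gives our estimator. Theorem 1 analyses it for a general dictionary, and Theorem 2 applies it to additive models. Theorem 3 proves that no estimator can improve the exponent.

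Section 2 sets up the model and Section 3 defines the estimator. Section 4 explains its bias. Section 5 states the results, and Section 6 lists what remains open. All proofs are in the appendices.

### 1.1 Related Work

Inference with high-dimensional mediators has mostly been studied in linear models (Lin et al., 2023; BGM; Lahiry et al., 2026). Nonlinear approaches include double machine learning (Farbmacher et al., 2022), latent factor representations (Bo et al., 2026) and sparse single-index models (Zhao et al., 2026). These estimate the weights in the influence function of Tchetgen Tchetgen and Shpitser (2012). Our validity results need no consistent estimate of those weights.

The closest methods are BGM's and the balancing estimators of Javanmard and Montanari (2014), Athey et al. (2018) and Hirshberg and Wager (2021). They correct each fitted regression once. Mitra and Zhang (2016) debias the group Lasso, and Gregory et al. (2021) give inference for one component of a sparse additive model. Minimal sparsity conditions for sparse or approximately sparse parametric nuisance models are studied by Cai and Guo (2017), Bradic et al. (2019) and Liu et al. (2023). To our knowledge, the threshold for sparse additive models was not known even for the average treatment effect.

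We use several existing ideas. The pair of coupled balancing programs is BGM's. Zhang and Zhang (2014) threshold debiased estimates, and Collier et al. (2017) sum thresholded coordinates to estimate a sparse linear functional. Geometrically decreasing thresholds are familiar from iterative thresholding (Ndaoud, 2020). Repeated bias correction is the theme of higher-order influence functions (Robins et al., 2008). The general theory of linear functionals on unions of convex sets (Cai and Low, 2004; Juditsky and Nemirovski, 2018) is also related, but here it would enumerate all pairs of supports. Our initial weights use exponential weighting, in the spirit of multicalibration (Hébert-Johnson et al., 2018). The lower bound combines the paired perturbations of Robins et al. (2009) with a random support.

## 2 Notations and Problem Setting

We observe $n$ independent copies of $(X,A,M,Y)$. Here $X\in\mathbb R^p$ contains the covariates, $A\in\{0,1\}$ is the treatment, $M\in\mathbb R^q$ contains the mediators and $Y$ is the outcome. Put $W=(X,M)$ and $d=p+q\ge n$. For a random variable, $\|\cdot\|_2$ is the $L^2(P)$ norm. The law $P$ may change with $n$, while the constants $c,C$ do not. Define
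$$\mu_a(W)=E[Y\mid W,A=a],\qquad \mu_{ab}(X)=E[\mu_a(W)\mid X,A=b],\qquad \theta_{ab}=E[\mu_{ab}(X)].$$
Under consistency, positivity and sequential exchangeability, $\theta_{ab}=E[Y^{(a,M^{(b)})}]$ (Imai et al., 2010). The *mediation functional* is $\theta_{10}$. The natural direct and indirect effects are
$$\theta_{\rm NDE}=\theta_{10}-\theta_{00},\qquad \theta_{\rm NIE}=\theta_{11}-\theta_{10}.$$
Fix $(a,b)\in\{(1,0),(1,1),(0,0)\}$ and write
$$I=1\{A=a\},\qquad J=1\{A=b\},\qquad \epsilon=Y-\mu_A(W),\qquad \xi=\mu_a(W)-\mu_{ab}(X).$$

**Dictionaries.** Let $\psi(X)$ and $\phi(W)$ be known vectors of functions, of total length $N\ge n$. Each has the constant 1 as its coordinate $0$. The remaining coordinates of each vector are partitioned into *blocks* $B$. We write
$$\mu_{ab}=\psi^\top\rho+e_0,\qquad \mu_a=\phi^\top\beta+e_1,\qquad \eta=(\rho,\beta)\in\mathbb R^N,$$
where $e_0,e_1$ are small approximation errors. For a vector $z$, let $z_B$ agree with $z$ on $B$ and vanish elsewhere. Our measure of sparsity is
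$$\Omega(\tau)=\sum_B|B|^{1/2}\min\{\|\eta_B\|_2,\tau\}.$$

**Sparse additive models.** In the main application, $W\in[0,1]^d$. Take an orthonormal wavelet basis of $L^2[0,1]$ with regularity exceeding $\alpha$ (Cohen et al., 1993; Giné and Nickl, 2016, Section 4.3). For $h\ge h_0$, let $\Pi_h$ project onto the $2^h$ wavelets of level $h$. Let $\Pi_0$ project onto the mean-zero part of the coarse scaling space.

Call a univariate $f$ *$\alpha$-smooth* if $\|\Pi_hf\|_{L^2[0,1]}\le K2^{-\alpha h}$ for all these $h$, where $K$ is a fixed constant. This Besov ball contains Hölder and Sobolev balls of order $\alpha$. Call a function *$(k,\alpha)$-additive* if it is a constant plus at most $k$ $\alpha$-smooth functions of single coordinates. The coordinates are unknown and may repeat.

We will assume that $\mu_a$ and $\mu_{ab}$ are $(k,\alpha)$-additive. This covers the extension that BGM suggest. Indeed, suppose $\mu_a$ is sparse additive in $X$ and sparse linear in $M$ with bounded coefficients. If each relevant $E[M_j\mid X,A=b]$ is sparse additive, then so is $\mu_{ab}$. The other mediators need no regression model.

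The dictionaries for this model have one block for each variable and each level with $2^h\le n^4$. We rotate each wavelet level by a normalized Hadamard matrix. The absolute values of the level-$h$ wavelets sum to at most $C2^{h/2}$ at every point, so the rotated functions are uniformly bounded. They remain orthonormal, the block norms are unchanged, and $\log N\asymp\log d$.

## 3 Recursively Debiased Estimator for the Mediation Functional

Split the sample into $\mathcal D_1,\mathcal D_2,\mathcal D_3$, the first two of size $m=\lceil n/\log n\rceil$. Let $\mathbb E_n$ denote the average over $\mathcal D_3$, and put $\|f\|_n^2=\mathbb E_nf^2$. Choose an integer depth $2\le T\le\log n$ and set
$$\lambda=\sqrt{\log N/n},\qquad \delta=\lambda\log^2n,\qquad \tau_t=\lambda^{t/T}\log n\quad(0\le t\le T).$$

Suppose we want to estimate $c^\top\eta$ for a contrast $c=(c^\psi,c^\phi)$. Given weight vectors $u,v$ on $\mathcal D_3$, define the *imbalance* $r=(r^\psi,r^\phi)$ by
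$$r^\psi=c^\psi-\mathbb E_n[Ju\psi],\qquad r^\phi=c^\phi+\mathbb E_n[(Ju-Iv)\phi].\tag{1}$$
Up to noise, $\mathbb E_n[IvY]$ falls short of $c^\top\eta$ by $r^\top\eta$. To make $r$ small we solve, in this order,
$$u=\arg\min\{\|u\|_n: r^\psi_0=0,\ \|r^\psi\|_\infty\le\delta\},\qquad v=\arg\min\{\|v\|_n: r^\phi_0=0,\ \|r^\phi\|_\infty\le\delta\}.\tag{2}$$
An infeasible program returns zero.

The remaining bias is $\sum_Br_B^\top\eta$. Each summand is a multiple of a *unit block contrast*, meaning a unit vector supported on one block. We estimate these contrasts by the same method. We then apply soft thresholding, $\mathcal S_\tau(z)=\operatorname{sign}(z)(|z|-\tau)_+$, to suppress the inactive blocks. Thus $L_0(c)=0$ and, for $1\le t\le T$,
$$L_t(c)=\mathbb E_n[IvY]+\sum_{B:\,r_B\ne0}\|r_B\|_2\;\mathcal S_{\tau_{t-1}}\!\Big(L_{t-1}\big(r_B/\|r_B\|_2\big)\Big),\tag{3}$$
where $u,v,r$ are computed from $c$ by (1) and (2).

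The weights for the first contrast determine the limit distribution, so we learn them out of sample. The following routine takes a fold of size $m$, a target weight $\omega$, an arm indicator $H$, a dictionary $\chi$, a working function $\tilde w$ and a bound $\bar K$.

**Calibration routine.** For $i=1,\dots,m$, let $h_i$ be the average of the functions $h\in\{\pm\chi_0,\pm\chi_1,\dots\}$ under probabilities proportional to
$$\exp\Big\{\sqrt{\log N/m}\,\sum_{l<i}\big(\omega_l-H_lw_l(W_l)\big)h(W_l)\Big\}.$$
Let $w_i$ be the function $\tilde w+h_i/\delta$ clipped to $[0,\bar K]$. Return $\bar w=m^{-1}\sum_iw_i$.

Let $\tilde u(X)\in[0,K]$ and $\tilde v(W)\in[0,K^2]$ be working weights that are independent of the three folds. They may be zero. Here $K$ is any constant for which the positivity condition in Assumption 1 holds.

> **Algorithm 1: Estimation of $\theta_{ab}$**
>
> **Step 1.** Calibrate on $\mathcal D_1$ with $(\omega,H,\chi,\tilde w,\bar K)=(1,J,\psi,\tilde u,K)$ to obtain $\hat u(X)$.
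>
> **Step 2.** Calibrate on $\mathcal D_2$ with $(J\hat u,I,\phi,\tilde v,K^2)$ to obtain $\hat v(W)$.
>
> **Step 3.** On $\mathcal D_3$, take $c=(\mathbb E_n\psi,0)$, $u=\hat u+u_0$ and $v=\hat v+v_0$. Choose the scalars $u_0,v_0$ so that $r_0^\psi=r_0^\phi=0$ in (1).
>
> **Return** $\displaystyle\hat\theta_{ab}=\mathbb E_n[IvY]+\sum_{B:\,r_B\neq0}\|r_B\|_2\,\mathcal S_{\tau_T}\big(L_T(r_B/\|r_B\|_2)\big).$

**Estimation of NDE and NIE:** Using the same split throughout, set $\hat\theta_{\rm NDE}=\hat\theta_{10}-\hat\theta_{00}$ and $\hat\theta_{\rm NIE}=\hat\theta_{11}-\hat\theta_{10}$.

**Remark 1.** The algorithm solves at most $2N^T$ pairs of convex quadratic programs. For fixed $T$, its running time is polynomial in $N$.

## 4 Bias Analysis and Connection to One-Step Debiasing

### 4.1 Bias Analysis

Define the noise term
$$V(u,v)=\mathbb E_n\big[Iv(\epsilon+e_1)+Ju(\xi+e_0-e_1)\big].$$
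The following deterministic bound governs every level of the recursion.

**Proposition 1.** *Let $c,u,v$ be arbitrary, with $r_0^\psi=r_0^\phi=0$ in (1). Suppose numbers $\ell_B$ satisfy $|\ell_B-r_B^\top\eta/\|r_B\|_2|\le\tau$ whenever $r_B\ne0$. Then*
$$\Big|\mathbb E_n[IvY]+\sum_{B:\,r_B\ne0}\|r_B\|_2\mathcal S_\tau(\ell_B)-c^\top\eta-V(u,v)\Big|\le2\|r\|_\infty\,\Omega(\tau).$$

Accuracy $\tau$ at one level therefore gives accuracy about $\lambda+\delta\Omega(\tau)$ at the next. If $\Omega$ is small enough, repetition brings the error down to the noise level.

### 4.2 Connection to One-Step Debiasing

This comparison ignores logarithms and is not used in the proofs. A fitted regression estimates $\eta_B$ with error about $\min\{\|\eta_B\|_2,\sqrt{|B|/n}\}$. A single correction therefore leaves the bias bound
$$n^{-1/2}\sum_B|B|^{1/2}\min\big\{\|\eta_B\|_2,\sqrt{|B|/n}\big\}.$$
The recursion estimates only one direction in each block, which replaces $\sqrt{|B|/n}$ by $1/\sqrt n$. For singleton blocks the two bounds agree, so the gain does not appear in sparse linear models. For additive models it reduces $kn^{-2\alpha/(2\alpha+1)}$ to $kn^{-1+1/(4\alpha)}$.

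## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 1 (Positivity and errors).** Almost surely, and for all real $s$:

1. $1/K\le P(A=1\mid W)\le1-1/K$.
2. $E[e^{s\epsilon}\mid W,A]\le e^{Ks^2}$ and $\operatorname{Var}(\epsilon\mid W,A)\ge1/K$.
3. $E[e^{s\xi}\mid X,A=b]\le e^{Ks^2}$ and $E[\mu_{ab}(X)^4]\le K$.

**Assumption 2 (Dictionaries).** We have $\delta\to0$ and, for some constant $K'$:

1. All coordinates of $\psi$ and $\phi$ are bounded by $K'$, and $\|e_0\|_2+\|e_1\|_2\le K'/n$.
2. For $\chi\in\{\psi,\phi\}$, every block $B$ of $\chi$ and every $z$, we have $\|z_B\|_2^2\le K'\operatorname{Var}(\chi^\top z)$.

Assumption 2(2) says that no single block can be reproduced by the others. It is weaker than a lower bound on the smallest eigenvalue of the covariance matrix of the nonconstant coordinates.

These conditions and BGM's are not nested. We need bounded dictionaries and overlap given $(X,M)$. They allow sub-Gaussian designs, but bound the covariance eigenvalues and the $\ell_1$ norm of a Riesz coefficient vector.

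### 5.2 Consistency and Asymptotic Normality

The contrasts in (3) depend on the data, so feasibility must hold for all contrasts at once.

**Lemma 1.** *Under Assumptions 1 and 2, with probability tending to one, both programs in (2) are feasible for every unit block contrast, and their solutions satisfy $\|u\|_n+\|v\|_n\le C$.*

Put
$$\varphi_{ab}=\mu_{ab}(X)-\theta_{ab}+J\hat u(X)\xi+I\hat v(W)\epsilon,$$
and let $\sigma_{ab}^2$ be its variance with $\hat u,\hat v$ held fixed. The true inverse probability weights are
$$u^*=\frac1{P(A=b\mid X)},\qquad v^*=u^*\,\frac{P(A=b\mid W)}{P(A=a\mid W)}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\Omega(\tau_{T-1})\log n\to0$. Then*
$$\hat\theta_{ab}-\theta_{ab}=\mathbb E_n\varphi_{ab}+O_p\big(\delta\,\Omega(\tau_T)\big)+o_p(n^{-1/2}).\tag{4}$$
*If also $\sqrt n\,\delta\,\Omega(\tau_T)\to0$, then*
$$\sqrt n(\hat\theta_{ab}-\theta_{ab})/\sigma_{ab}\xrightarrow{d}\mathcal N(0,1),$$
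*and $c\le\sigma_{ab}\le C$ with probability tending to one. If moreover $\|\tilde u-u^*\|_2+\|\tilde v-v^*\|_2=o_p(1)$, then $(\hat u,\hat v)$ may be replaced by $(u^*,v^*)$ in (4).*

The last statement gives the nonparametric efficient influence function of Tchetgen Tchetgen and Shpitser (2012), with no rate condition on the working weights. Wrong working weights affect only the variance.

Now let $\mathcal P(k,\alpha)$ be the set of laws with $W\in[0,1]^d$ for which:

- Assumption 1 holds for all three pairs $(a,b)$;
- the conditional density of each $W_j$ given the other coordinates of $W$ lies in $[1/K,K]$;
- $\mu_0,\mu_1,\mu_{00},\mu_{10},\mu_{11}$ are $(k,\alpha)$-additive.

**Theorem 2 (Sparse additive models).** *Let $\alpha>1/2$, and use the wavelet dictionaries of Section 2. If*
$$k\sqrt{\log d}\,\log^3n=O\Big((n/\log d)^{\kappa(1-1/T)}\Big),\tag{5}$$
*then the conclusions of Theorem 1 hold uniformly over $\mathcal P(k,\alpha)$, with remainder $o_p(n^{-1/2})$ in (4). In particular:*

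1. *If $\log d=n^{o(1)}$ and $k\le n^{\kappa'}$ for some $\kappa'<\kappa$, then a fixed $T$ suffices, and $\hat\theta_{ab}$ is a polynomial-time $\sqrt n$-CAN estimator.*
2. *If $T=\lfloor\log n\rfloor$, then the factor $1-1/T$ in (5) can be dropped.*

**Corollary 1 (NDE and NIE).** *Under the conditions of Theorem 2, $\hat\theta_{\rm NDE}$ is $\sqrt n$-CAN with influence function $\varphi_{10}-\varphi_{00}$. If $\operatorname{Var}(\mu_1(W)\mid X,A=0)\ge1/K$, then $\hat\theta_{\rm NIE}$ is $\sqrt n$-CAN with influence function $\varphi_{11}-\varphi_{10}$. If $\hat\theta_{11}$ and $\hat\theta_{10}$ are instead computed on disjoint halves of $\mathcal D_3$, their difference is $\sqrt n$-CAN without this variance condition.*

**Confidence intervals:** Divide $\mathcal D_3$ into a fixed number $G\ge2$ of equal batches, and compute the estimator on each with the same $\hat u,\hat v$. The proof of (4) uses only $|\mathcal D_3|\asymp n$. The batch estimates are therefore conditionally independent and asymptotically normal with a common variance. Their Student $t_{G-1}$ interval has asymptotically exact coverage, as in Ibragimov and Müller (2010).

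**Remark 2 (Group sparsity).** With $k$ active blocks of size $g$, we have $\Omega(\tau)\le k\sqrt g\,\tau$. Up to logarithms, Theorem 1 with $T=\lfloor\log n\rfloor$ then requires $k\sqrt g\ll\sqrt n$. The debiased group Lasso of Mitra and Zhang (2016) requires $kg\ll\sqrt n$.

**Remark 3 (Covariate–mediator interactions).** Blocks may contain functions of several variables. Suppose there are $k$ components, each of at most $s<2\alpha$ variables, whose level-$h$ blocks have size $O(2^{sh})$ and norm $O(2^{-\alpha h})$. The calculation in Appendix B.3 gives $\Omega(\tau)\le Ck\tau^{1-s/(2\alpha)}$. Under Assumptions 1 and 2, Theorem 1 then reaches the exponent $1/2-s/(4\alpha)$.

### 5.3 Necessity of the Sparsity Condition

**Theorem 3.** *Let $\alpha>1/2$, $\min(p,q)\ge n$ and $k\ge n^\kappa\log^2n$, and let $K$ be a sufficiently large constant. There is $c>0$ such that, for each $\theta\in\{\theta_{10},\theta_{\rm NDE},\theta_{\rm NIE}\}$,*
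$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P(k,\alpha)}P\Big(\sqrt n\,|\hat\theta-\theta|\ge c(\log n)^{\frac{4\alpha-2}{2\alpha+1}}\Big)\ge\frac12.$$
*This remains true in each of two submodels:*

*(i) treatment is randomized and the covariates are irrelevant;*

*(ii) the outcome regressions are known and are linear in a single mediator.*

Thus either regression alone forces the threshold. For polynomial $d$, Theorems 2 and 3 locate it within a power of $\log n$.

## 6 Conclusion

In sparse additive mediation models without a model for the weights, $\sqrt n$ inference has sparsity exponent $1/2-1/(4\alpha)$. Every smaller exponent is attainable in polynomial time.

Several questions remain. We have not closed the logarithmic gap, found the minimax rate above the threshold, or shown that our dependence on $\log d$ is optimal when it grows as a power of $n$. The degree of the polynomial running time also increases near the threshold. The results are theoretical, and a practical implementation would have to prune the recursion.

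## References

Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. *JRSS B* 80.

Bo, S., Ghassami, A. and Mukherjee, D. (2024). Debiased causal mediation analysis in ultra-high-dimensional settings in the presence of interaction effects. arXiv:2412.08827, version of August 2026.

Bo, S., Mukherjee, D. and Ghassami, A. (2026). MediEncoder: nonlinear representation learning for high-dimensional causal mediation analysis. arXiv:2606.30648.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression. *Ann. Statist.* 45.

Cai, T. and Low, M. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge.

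Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Farbmacher, H., Huber, M., Lafférs, L., Langen, H. and Spindler, M. (2022). Causal mediation analysis with double machine learning. *Econom. J.* 25.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49.

Hébert-Johnson, U., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration. *ICML.*

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Ibragimov, R. and Müller, U. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28.

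Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statist. Sci.* 25.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.

Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355.

Lahiry, S., Mukherjee, R. and Sur, P. (2026). Inference in high-dimensional linear mediation models. arXiv:2611.25864.

Lin, Y., Guo, Z., Sun, B. and Lin, Z. (2023). Testing high-dimensional mediation effect with arbitrary exposure–mediator coefficients. arXiv:2310.05539.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electron. J. Stat.* 10.

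Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression. arXiv:2008.12236.

Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR* 13.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

Tchetgen Tchetgen, E. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. *Ann. Statist.* 40.

Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.

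Zhao, Y., Ping, S., Tu, W. and Li, F. (2026). Semiparametric causal mediation analysis with high-dimensional mediators: a sparse single-index model approach. arXiv:2611.41881.

## A Proof of Proposition 1

We have $I\phi^\top\beta=I(Y-\epsilon-e_1)$ and $\phi^\top\beta-\psi^\top\rho=\xi+e_0-e_1$. Hence (1) gives
$$(c-r)^\top\eta=\mathbb E_n[Iv\,\phi^\top\beta]-\mathbb E_n[Ju(\phi^\top\beta-\psi^\top\rho)]=\mathbb E_n[IvY]-V(u,v).$$
Put $x_B=r_B^\top\eta/\|r_B\|_2$. The intercept coordinates of $r$ vanish, so $r^\top\eta=\sum_B\|r_B\|_2x_B$. The quantity to be bounded is therefore
$$\Big|\sum_B\|r_B\|_2\{\mathcal S_\tau(\ell_B)-x_B\}\Big|.$$
When $|\ell_B-x_B|\le\tau$, the number $\mathcal S_\tau(\ell_B)$ lies between $0$ and $x_B$, and within $2\tau$ of $x_B$. Its error is thus at most $\min(|x_B|,2\tau)\le2\min(\|\eta_B\|_2,\tau)$. Since $\|r_B\|_2\le|B|^{1/2}\|r\|_\infty$, summing over blocks proves the claim. ∎

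## B Proof of Results from Section 5

We use two lemmas, proved in Appendix C under Assumptions 1 and 2. Put $\delta_1=\lambda\log^{7/4}n$, so that $\delta_1=o(\delta)$.

**Lemma 2.** *With probability tending to one, for $H\in\{I,J\}$, $\chi\in\{\psi,\phi\}$ and all $z$,*
$$\|H\chi^\top z\|_2\le2\|H\chi^\top z\|_n+\delta_1\|z\|_1,\qquad \|H\chi^\top z\|_n\le2\|H\chi^\top z\|_2+\delta_1\|z\|_1.$$

**Lemma 3.** *With expectations taken over a new observation,*
$$\|E[(1-J\hat u)\psi]\|_\infty+\|E[(J\hat u-I\hat v)\phi]\|_\infty=O_p(\delta).$$
*If $\|\tilde u-u^*\|_2+\|\tilde v-v^*\|_2=o_p(1)$, then also $\|\hat u-u^*\|_2+\|\hat v-v^*\|_2=o_p(1)$.*

### B.1 Proof of Lemma 1

Work on the event of Lemma 2, together with $\min(\mathbb E_nI,\mathbb E_nJ)\ge1/(2K)$. Suppose a vector $y$ satisfies
$$y^\top z\le C_1\big(\|H\chi^\top z\|_n+\delta_1\|z\|_1\big)\quad\text{for all }z.\tag{6}$$
The right side is the support function of the compact convex set
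$$\{\mathbb E_n[Hw\chi]+r:\ \|w\|_n\le C_1,\ \|r\|_\infty\le C_1\delta_1\}.$$
So $y$ belongs to this set, with some $w$ and $r$. Adding the constant $r_0/\mathbb E_nH$ to $w$ makes the intercept imbalance zero. It changes each other coordinate of $r$ by at most $K'|r_0|$, and it changes $\|w\|_n$ by $o(1)$. For large $n$, we obtain weights of norm at most $C_1+1$ whose imbalance is at most $\delta$. It remains to check (6) for the two programs.

Positivity gives $\|\chi^\top z\|_2^2\le K\|H\chi^\top z\|_2^2$. By Lemma 2,
$$\|\chi^\top z\|_2\le C\big(\|H\chi^\top z\|_n+\delta_1\|z\|_1\big).\tag{7}$$
For a unit block contrast, Assumption 2(2) gives $(c^\psi)^\top z\le C\|\psi^\top z\|_2$. Now (7) with $H=J$ proves (6) for $y=c^\psi$. The first program is therefore feasible, with $\|u\|_n\le C$.

The target of the second program is $y=c^\phi+\mathbb E_n[Ju\phi]$. By Cauchy–Schwarz and Lemma 2,
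$$y^\top z\le C\|\phi^\top z\|_2+\|u\|_n\|J\phi^\top z\|_n\le C\big(\|\phi^\top z\|_2+\delta_1\|z\|_1\big).$$
Applying (7) with $H=I$ proves (6) again. None of the constants depends on $c$. ∎

### B.2 Proof of Theorem 1

We condition on the working weights throughout.

**Noise in the recursion.** Label each call to $L_t$ with $t\ge1$ by the sequence of blocks leading to it. There are at most $2N^T$ labels. Assign zero weights to labels that are never called.

Every $v$ is a function of $\mathcal D_1,\mathcal D_2$ and $(W_i,A_i)_{i\in\mathcal D_3}$. We claim that every $u$ is a function of $\mathcal D_1$ and $(X_i,A_i)_{i\in\mathcal D_3}$ alone. For a label containing only $\psi$-blocks, this follows by induction from Step 3. Any other label has $u=0$. Indeed, a contrast with $c^\psi=0$ has $u=0$ and $r^\psi=0$, so all its descendants also have $c^\psi=0$.

Assumption 1 therefore applies conditionally to $\mathbb E_n[Iv\epsilon]$ and, separately, to $\mathbb E_n[Ju\xi]$. For example,
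$$P\big(|\mathbb E_n[Ju\xi]|>x\|u\|_n\big)\le2e^{-cnx^2}.$$
Take $x=C\sqrt T\lambda$ and a union bound over labels. Cauchy–Schwarz handles the approximation terms, since $\|e_0\|_n+\|e_1\|_n=O_p(1/n)$. By Lemma 1, with probability tending to one all programs are feasible and
$$|V(u,v)|\le C\sqrt T\lambda\quad\text{at every call.}\tag{8}$$

**Accuracy of the recursion.** On this event we show, for large $n$, that every call satisfies
$$|L_t(c)-c^\top\eta|\le\tau_t.\tag{9}$$
Assumption 1 gives $E\mu_{ab}^2\le C$ and $E\mu_a^2\le KE[J(\mu_{ab}+\xi)^2]\le C$. Assumption 2 then gives $\max_B\|\eta_B\|_2\le C\le\tau_0$, which is (9) for $t=0$.

Suppose (9) holds for $t-1$. By Proposition 1 and (8), the error at level $t$ is at most $C\sqrt T\lambda+2\delta\Omega(\tau_{t-1})$. Since $T\le\log n$ and $\tau_t\ge\lambda\log n$, the first term is at most $C\tau_t/\sqrt{\log n}$. For the second, $\Omega(\tau)/\tau$ is nonincreasing and $\tau_{t-1}/\tau_t$ does not depend on $t$. Hence
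$$\frac{\delta\,\Omega(\tau_{t-1})}{\tau_t}\le\frac{\delta\,\Omega(\tau_{T-1})}{\tau_T}=\Omega(\tau_{T-1})\log n\to0.$$
Both bounds are uniform in $t$, so the induction is complete.

**The expansion.** Consider the weights of Step 3. Lemma 3 and Hoeffding's inequality on $\mathcal D_3$ give
$$\|\mathbb E_n[(1-J\hat u)\psi]\|_\infty+\|\mathbb E_n[(J\hat u-I\hat v)\phi]\|_\infty=O_p(\delta).$$
It follows that $|u_0|+|v_0|+\|r\|_\infty=O_p(\delta)$. Proposition 1 and (9) yield
$$\hat\theta_{ab}=\mathbb E_n[\psi^\top\rho]+V(u,v)+O_p(\delta\Omega(\tau_T)).$$
Here $\mathbb E_n[\psi^\top\rho]=\mathbb E_n\mu_{ab}+O_p(1/n)$. Also
$$V(u,v)=\mathbb E_n[I\hat v\epsilon+J\hat u\xi]+v_0\mathbb E_n[I\epsilon]+u_0\mathbb E_n[J\xi]+O_p(1/n).$$
The two middle terms are $O_p(\delta/\sqrt n)$. This proves (4).

**Asymptotic normality.** Given $\mathcal D_1,\mathcal D_2$, the values of $\varphi_{ab}$ on $\mathcal D_3$ are i.i.d. and centered, with bounded fourth moments. The intercept coordinates in Lemma 3 show that $E[J\hat u]$ and $E[I\hat v]$ tend to 1 in probability. Since $E[\epsilon\mid W,A]=0$,
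$$\sigma_{ab}^2\ge K^{-1}E[I\hat v^2]\ge K^{-1}(E[I\hat v])^2=K^{-1}+o_p(1).$$
The Berry–Esseen theorem, applied conditionally, and $|\mathcal D_3|/n\to1$ give the normal limit.

Finally, suppose the working weights are consistent. Then $\mathbb E_n[J(\hat u-u^*)\xi+I(\hat v-v^*)\epsilon]$ is conditionally centered, and by Lemma 3 its conditional variance is $o_p(1/n)$. This proves the last statement. ∎

### B.3 Proof of Theorem 2

Take any sequence of laws in $\mathcal P(k,\alpha)$. Condition (5) implies $\delta\to0$ and, eventually, $k\le n$. The marginal densities are at most $K$, so truncating the wavelet series costs at most $Ckn^{-4\alpha}\le C/n$ in $L^2(P)$.

Write $\chi^\top z=z_0+\sum_jf_j(W_j)$, where each $f_j$ has Lebesgue mean zero. If block $B$ belongs to variable $j$, then
$$\operatorname{Var}(\chi^\top z)\ge E\operatorname{Var}\big(f_j(W_j)\mid W_{-j}\big)\ge K^{-1}\int_0^1f_j^2\ge K^{-1}\|z_B\|_2^2.$$
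Thus Assumption 2 holds.

The map $x\mapsto\min(\|x\|_2,\tau)$ is subadditive, so
$$\Omega(\tau)\le Ck\sum_{h\ge0}2^{h/2}\min(2^{-\alpha h},\tau)\le Ck\,\tau^{1-1/(2\alpha)}=Ck\tau^{2\kappa}.$$
For $\tau<1$, the second inequality follows by splitting the sum at $2^h=\tau^{-1/\alpha}$. For $\tau\ge1$, the sum is bounded. By (5),
$$\Omega(\tau_T)\le\Omega(\tau_{T-1})\le Ck\Big(\frac{\log d}n\Big)^{\kappa(1-1/T)}(\log n)^{2\kappa}\le\frac{C(\log n)^{2\kappa-3}}{\sqrt{\log d}}.$$
Since $2\kappa<1$ and $\sqrt n\delta\asymp\sqrt{\log d}\,\log^2n$, both conditions of Theorem 1 hold. The sequence of laws was arbitrary, so the conclusions are uniform.

For part 1, choose $T$ with $\kappa(1-1/T)>\kappa'$. For part 2, note that $n^{1/T}=O(1)$. ∎

### B.4 Proof of Corollary 1

Subtract the expansions (4). The conditional central limit argument of B.2 applies once the variances are bounded below.

For the NDE, the coefficient of $\epsilon$ is $A\hat v_{10}-(1-A)\hat v_{00}$. The variance is therefore at least $K^{-1}E[A\hat v_{10}^2]$. For the NIE, on $\{A=0\}$ the influence function equals a function of $X$ minus $\hat u_{10}(\mu_1-\mu_{10})$. Under the stated condition, its variance is at least $K^{-1}E[(1-A)\hat u_{10}^2]$. As in B.2, both bounds are at least $K^{-1}+o_p(1)$.

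With disjoint halves, the two expansions are conditionally independent and their variances add. ∎

### B.5 Proof of Theorem 3

The classes increase with $k$, so take $k=\lfloor n^\kappa\log^2n\rfloor$. Put
$$t=\frac1{k\log^2n},\qquad Q=\big\lceil(nt)^{2/(2\alpha+1)}\big\rceil,\qquad s=Q^{-\alpha},\qquad R=k\lceil\log n\rceil.$$
Then $Q=n^{1/(2\alpha)+o(1)}$ and $s=n^{-1/2+o(1)}$. Consequently $kR\le n$ for large $n$, and
$$ks\to0,\qquad \frac{n^2s^4}Q\to0,\qquad \frac{n^2s^2t^2}Q\le1,\qquad kts\asymp n^{-1/2}(\log n)^{\frac{4\alpha-2}{2\alpha+1}}.\tag{10}$$

**The perturbations.** Fix a nonzero smooth $g_0$ with compact support in $(0,1)$ and $|g_0|\le1$. Take it antisymmetric about $1/2$ and nonnegative on $(0,1/2)$. Divide $[0,1]$ into $Q$ equal cells. For $\sigma\in\{\pm1\}^Q$, define two functions on cell $l$:

- $g_\sigma(z)=s\sigma_l\,g_0(Qz-l+1)$;
- $h_\sigma(z)=\sigma_l$ on the left half of the cell and $-\sigma_l$ on the right half.

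Both integrate to zero, and $\int g_\sigma h_\sigma=s\int|g_0|$. The functions $g_\sigma$ have uniformly bounded Hölder norms of order $\alpha$. They are therefore $\alpha$-smooth if $g_0$ is scaled small enough.

Let $Z$ consist of $kR$ variables, arranged in $k$ groups of size $R$. Draw independent uniform sign vectors $\sigma_j$, one for each variable. Independently, form $S$ by choosing one variable uniformly from each group. Set
$$p_\sigma(z)=\prod_j\{1+th_{\sigma_j}(z_j)\},\qquad f(z)=\sum_{j\in S}g_{\sigma_j}(z_j).$$
Then $\|f\|_\infty\le ks\to0$ and $\int fp_\sigma=\Delta$, where $\Delta=kts\int|g_0|$. The alternative uses $(p_\sigma,f)$. The null uses the same random $p_\sigma$, with $f$ replaced by zero.

**The two submodels.** In both, $A$ is a fair coin and the control outcome is a fair sign. Variables not mentioned are independent and uniform.

(i) The $Z_j$ are mediators. For controls, $Z\sim p_\sigma$. For treated units, $Z$ is uniform and $Y\in\{\pm1\}$ has conditional mean $f(Z)$. Under the alternative, $\theta_{10}=\Delta$.

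(ii) The $Z_j$ are covariates. Put $e(x)=\sqrt{12}(x-1/2)$. For treated units, $Z\sim p_\sigma$ and $Y$ equals $e(M_1)$ plus a fair sign. For controls, $Z$ is uniform and $M_1$ has conditional density $1+f(Z)e(\cdot)$. Under the alternative, $\mu_{10}=f$ and $\theta_{10}=\Delta/2$.

In both submodels $\theta_{00}=\theta_{11}=0$, and $\theta_{10}=0$ under the null.

**Positivity.** Under either $p_\sigma$ or the uniform law, $\log p_\sigma(Z)$ is a sum of $kR$ independent terms. Each is bounded by $2t$ and has mean $O(t^2)$. Since $kRt^2=O(\log^{-3}n)$, Hoeffding's inequality bounds the probability of $p_\sigma(Z)\notin[1/2,2]$ by $2e^{-c\log^3n}$.

Clipping $p_\sigma$ to $[1/2,2]$ and renormalizing therefore changes it by $o(1/n)$ in $L^1$. This changes the sample law by $o(1)$ in total variation, and the targets by $o(\Delta)$. After the change, the density of $W$ in each arm lies in $[1/4,4]$. All errors are bounded, and $\operatorname{Var}(\epsilon\mid W,A)\ge1/2$. The modified laws thus belong to $\mathcal P(k,\alpha)$ for large $K$. It suffices to show that the unmodified null and alternative mixtures are close.

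**The chi-square distance.** Give the statistician $n$ observations from each arm, from which the original experiment can be simulated. Call the draws from $p_\sigma$ the first sample. That arm has the same law under both hypotheses.

In the other arm, the one-observation likelihood ratio is $1+Yf(Z)$ in (i) and $1+e(M_1)f(Z)$ in (ii). In either case, two such ratios have null inner product $1+\int ff'$. Let $f,f'$ be conditionally independent draws from the posterior given the first sample. Then
$$1+\chi^2=E\Big(1+\int ff'\Big)^n\le E\exp\Big(n\sum_{j\in S\cap S'}\int g_{\sigma_j}g_{\sigma'_j}\Big).$$
The prior and the first-sample likelihood factor over $j$. The sets $S,S'$ are independent of each other, of the signs and of the first sample. The right side therefore equals $\{1+(\Gamma-1)/R\}^k$, where, for a single variable,
$$\Gamma=E\exp\Big(y\sum_{l=1}^Q\sigma_l\sigma'_l\Big),\qquad y=\frac{ns^2}Q\int g_0^2.$$

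Let $n_l$ be the number of first-sample values of this variable in cell $l$. Let $D_l$ be the count in the left half minus the count in the right half. Under the posterior, the $\sigma_l$ are independent with means $b_l=\tanh(D_l\operatorname{artanh}t)$. Hence
$$\Gamma=E\prod_l(\cosh y+b_l^2\sinh y)\le e^{Qy^2/2}\,E\prod_l(1+yb_l^2).$$
The cell counts are independent of the signs. Given the counts, the $D_l$ are independent and $E[D_l^2\mid n_l]\le n_l+n_l^2t^2$. Since $\operatorname{artanh}t\le2t$,
$$E[b_l^2\mid n_l]\le\min\{1,\ 4n_lt^2(1+n_lt^2)\}\le8n_lt^2.$$
As $\sum_ln_l=n$, it follows from (10) that $\Gamma\le\exp(Qy^2/2+8ynt^2)\le C$. Therefore $\chi^2\le e^{Ck/R}-1\to0$.

Every test between the two mixtures thus has total error at least $1-o(1)$. Each of the three targets differs between them by at least $(1/2-o(1))\Delta$. An estimator with error below $\Delta/5$ would identify the hypothesis. So every estimator errs by at least $\Delta/5$ with probability at least $1/2-o(1)$ under some law in the submodel. The last relation in (10) completes the proof. ∎

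## C Proof of Additional Lemmas

### C.1 Proof of Lemma 2

We follow the chaining argument of Rudelson and Vershynin (2008). Let
$$\mathcal F=\{H\chi^\top z:\ \|z\|_1\le1/\delta_1,\ \|H\chi^\top z\|_2\le1\},\qquad U=\sup_{f\in\mathcal F}|\mathbb E_nf^2-Ef^2|.$$
For $f\in\mathcal F$, the function $\delta_1f$ is a convex combination of zero and the functions $\pm H\chi_l$. Fix $0<\varepsilon\le2K'$ and average $\lceil C\varepsilon^{-2}\log n\rceil$ independent draws from this combination. By Hoeffding's inequality, some realization is within $\varepsilon/2$ of $\delta_1f$ at every sample point. In the maximum norm over the sample, $\mathcal F$ therefore has an $\varepsilon/\delta_1$-net whose log cardinality is at most $C\varepsilon^{-2}\log n\log N$.

For $f,f'\in\mathcal F$,
$$\|f^2-f'^2\|_n\le2\sqrt{1+U}\,\max_{i\in\mathcal D_3}|f_i-f'_i|.$$
Symmetrization and Dudley's entropy bound, truncated at $\varepsilon=n^{-1/2}$, give
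$$EU\le\frac{C\,E\sqrt{1+U}}{\delta_1\sqrt n}\Big(1+\int_{n^{-1/2}}^{2K'}\frac{\sqrt{\log n\log N}}{\varepsilon}\,d\varepsilon\Big)\le\frac{C\sqrt{1+EU}}{(\log n)^{1/4}}.$$
Since $U$ is bounded for each $n$, this implies $EU\to0$. On the event $U\le1/4$, homogeneity and the inequality $|x-y|\le|x^2-y^2|^{1/2}$ for $x,y\geq 0$ give
$$\big|\|H\chi^\top z\|_n-\|H\chi^\top z\|_2\big|\le\tfrac12\max\{\|H\chi^\top z\|_2,\ \delta_1\|z\|_1\}$$
for all $z$. Both claims follow. ∎

### C.2 Proof of Lemma 3

In Step 1, put $w^\circ=u^*$. In Step 2, condition on $\mathcal D_1$ and put $w^\circ=\hat u\,P(A=b\mid W)/P(A=a\mid W)$. In both cases $0\le w^\circ\le\bar K$ and $E[(\omega-Hw^\circ)\chi]=0$.

Let $\lambda_m=\sqrt{\log N/m}$, so that $\lambda_m=o(\delta)$. Put $z_i=(\omega_i-H_iw_i(W_i))\chi(W_i)$. These vectors have bounded coordinates. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) says that, with at most $2N$ experts, bounded gains and learning rate $\lambda_m$, the best expert's average gain exceeds the algorithm's by at most $C\lambda_m$. Thus
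$$\Big\|\frac1m\sum_iz_i\Big\|_\infty\le\frac1m\sum_i\big(\omega_i-H_iw_i(W_i)\big)h_i(W_i)+C\lambda_m.\tag{11}$$

The conditional means of the $z_i$ given the past average to $E[(\omega-H\bar w)\chi]$. By the Azuma–Hoeffding inequality, this average differs from $m^{-1}\sum_iz_i$ by at most $C\lambda_m$ in expected maximum norm.

Pointwise, $w_i$ maximizes $h_iw-\frac\delta2(w-\tilde w)^2$ over $w\in[0,\bar K]$. Given the past, the $i$th summand on the right of (11) therefore has mean
$$E[H(w^\circ-w_i)h_i]\le\frac\delta2\Big(\|H(w^\circ-\tilde w)\|_2^2-\|H(w_i-\tilde w)\|_2^2\Big).$$
Take expectations over the training fold, written $E_{\mathcal D}$, and apply Jensen's inequality to $\bar w$. This gives
$$E_{\mathcal D}\big\|E[(\omega-H\bar w)\chi]\big\|_\infty+\frac\delta2E_{\mathcal D}\|H(\bar w-\tilde w)\|_2^2\le\frac\delta2\|w^\circ-\tilde w\|_2^2+C\lambda_m.\tag{12}$$
The right side is $O(\delta)$, which proves the first claim.

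By positivity, (12) also gives $E_{\mathcal D}\|\bar w-\tilde w\|_2^2\le K\|w^\circ-\tilde w\|_2^2+o(1)$. If the working weights are consistent, Step 1 therefore yields $\|\hat u-u^*\|_2=o_p(1)$. In Step 2 we then have $\|w^\circ-v^*\|_2=o_p(1)$, and the same inequality yields $\|\hat v-v^*\|_2=o_p(1)$. ∎
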